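# Shaping a Small World: Options for Irreversible Domains

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An agent that faces many tasks in one environment needs a small stock of skills from which all of them can be assembled. Small world options provide such a stock when the environment is a lattice, and results on network navigability extend this to undirected graphs. However, many decision problems contain actions that cannot be cheaply undone, and there the usual distance-based construction fails. We show that reward shaping removes this obstacle. Every strongly connected directed graph on $n$ vertices has a potential under which ignoring edge directions enlarges balls no more than multiplying their radius by $O(\log^2 n)$ does, up to a factor of four. Consequently, in every communicating MDP, one task-independent potential and one option per state let an agent that knows its value function solve any shortest-path task in $\exp(O(\sqrt{\log n\,\log(K\log n)}))$ expected decisions. Here $K\le n$ bounds the gain in value from a single transition. For agents that only make improving moves, the exponent is optimal up to a constant factor when $K\ge\log n$. In stochastic domains where transitions can be reproduced and undone in bounded expected time, we also obtain near-optimal return.

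**Categories and Subject Descriptors:** I.2.6 [Artificial Intelligence]: Learning; G.2.2 [Discrete Mathematics]: Graph Theory

**General Terms:** Algorithms, Theory

**Keywords:** reinforcement learning, options framework, reward shaping, directed graphs, small world phenomenon

## 1. INTRODUCTION

Reinforcement learning becomes hard when a task requires a long sequence of decisions. The options framework [15] shortens this sequence by letting one decision start an extended behaviour. The framework does not say which options to supply. A common answer is to aim them at bottleneck states [12, 14], but this gives no guarantee that the options can be composed to solve a new task.

Chaganty, Gaur and Ravindran [2] obtained such a guarantee from Kleinberg's small world model [9]. They give each state one option, leading to a random state drawn from a power law in the distance. On a lattice with $n$ states, they bound the decisions of an agent that follows its value function by $O(\log^2 n)$. They ask how the distribution should be chosen in a general domain, and suggest the rank-based links of [11].

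For undirected graphs, much is known. One link per vertex can bring plain greedy routing down to $\tilde O(n^{1/3})$ steps [4], and some graphs require $2^{\Omega(\sqrt{\log n})}$ steps [6]. The closest work to ours is by Fraigniaud and Giakkoupis [5]. They achieve $2^{(\log n)^{1/2+o(1)}}$ steps in every undirected graph, with an agent that follows a long link only if it makes enough progress.

These results rely on symmetry: a state that is close to a good state is itself good. In an MDP, a state one step away may lie at the bottom of a cliff. Every distribution that decreases with directed distance, rank included, can then need $\Omega(\sqrt n)$ decisions (Example 1). For general directed graphs, we know of no earlier bound better than the $O(\sqrt n)$ given by uniformly random links.

Our main result, Theorem 3, gives a subpolynomial bound for every communicating MDP. It allows irreversible actions, noise, arbitrary goal sets and task-dependent costs. It rests on a structural fact about directed graphs, Theorem 2: after a suitable potential-based reweighting [8, 13], which changes no optimal policy, directed and undirected balls have comparable volumes. This answers the question of [2]. *Options should be drawn by rank in the undirected distance of the shaped domain.* Vertex potentials have recently been used by Li [10] to make the cuts of a directed graph resemble those of an undirected one; our concern is with distances and volumes.

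Section 2 fixes the setting. Section 3 defines the options and derives the main result, and Section 4 constructs the potential. Section 5 shows when the return can be kept near-optimal, and proves the lower bound. Section 6 lists what remains open. Appendix A proves the routing theorem used in Sections 3 and 5.

## 2. BACKGROUND

A *domain* has a set $S$ of $n\ge4$ states, finitely many actions, and transition probabilities. Its graph has an edge $x\to y$ if some action moves $x$ to $y$ with positive probability. We assume that this graph is strongly connected, i.e. that the MDP is *communicating*. We write $\delta(x,y)$ for the directed graph distance, and $H=\sum_{i=1}^n 1/i$.

A *task* consists of a nonempty goal set $G\subsetneq S$ and a cost of at least $1$ for each step. As in [2], we count the decisions of an agent that already has a value function. The agent holds a stationary policy $\pi$ that reaches $G$ almost surely, normally the optimal one, and its expected cost-to-go $V$. Thus $V=0$ on $G$, and under $\pi$,

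$$\mathrm E[V(X_1)\mid X_0=x]\le V(x)-1\qquad(x\notin G).\tag{1}$$

The *steepness* of the task is

$$K=\max\{V(x)-V(y): x\to y\text{ is an edge}\}\ge 1.$$

We place no limit on how much a step can *increase* $V$. For optimal $V$, deterministic tasks with unit costs have $K=1$. More generally, suppose that costs are at most $C$, and that for every edge $x\to y$ some policy reaches $y$ from $x$ in at most $\kappa$ expected steps. Then $K\le C\kappa$.

The *path option* from $u$ to $z$ can be started only in $u$, follows a policy of least expected time to $z$, and ends there [2]. Choosing an option or a primitive action counts as one decision. We give no credit for passing through $G$ in the middle of an option.

*Shaping* by a potential $\Phi:S\to\mathbb R$ adds $\Phi(x)-\Phi(y)$ to the cost of each transition $x\to y$, and charges $\Phi(g)$ for ending at $g$. It turns the cost-to-go of every policy from $V$ into $V+\Phi$, so it preserves optimal policies [13].

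A *quasi-metric* satisfies all the metric axioms except symmetry. For a metric $\sigma$, let $B_\sigma(x,r)=\{y:\sigma(x,y)\le r\}$. List the states by distance from $u$, breaking ties in a fixed way, and let $\operatorname{rank}_u(z)\in\{1,\dots,n\}$ be the position of $z$. Links are *rank-based in $\sigma$* if each $u$ independently links to one state $z$, chosen with probability $1/(H\operatorname{rank}_u(z))$.

*Example 1.* The Cliff domain has a ledge $x_0\to x_1\to\dots\to x_m$ and $m^2$ pits. From each $x_i$ the agent can also step into any pit, and every pit leads to $x_0$. The task is to go from $x_0$ to $x_m$.

Draw option endpoints independently, so that a state farther from $u$ in $\delta$ is never more likely than a nearer one. Call an option a *skip* if it leads from $x_i$ to $x_j$ with $j\ge i+2$, or from a pit to $x_j$ with $j\ge2$. Each such endpoint is farther away than at least $m^2-1$ pits. An option is therefore a skip with probability at most $(m-1)/(m^2-1)<1/m$.

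Consider any agent that sees options only at the states where it makes decisions. With probability at least $1/2$, it meets no skip in its first $\lfloor m/2\rfloor$ decisions. Without skips it advances at most one ledge state per decision, so it needs $\Omega(\sqrt n)$ decisions in expectation.

## 3. SMALL WORLD OPTIONS IN ANY DOMAIN

We begin with a routing theorem. Following the idea of [5], the agent takes a link only if the gain covers a *toll* that grows with the length of the link. The function $U$ that it descends need not be Lipschitz in the metric. We ask only that near each state there be enough states that are not much worse.

**THEOREM 1.** *Let $\sigma$ be a metric on $S$ with least nonzero value $\sigma_0$. Let the toll be $t=c^{1-\eta}$, where $c$ is a quasi-metric and $0<\eta\le\frac12$, and assume $\sigma\le4t$. Let $G\subseteq S$, $\lambda,\Delta\ge1$, and let $U:S\to\mathbb R$ satisfy $\max U-\min U\le\Delta\sigma_0$. Suppose that:*

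*(i) each $x\notin G$ has a local move to a random state $y\ne x$, with law depending only on $x$, such that almost surely $y\in G$ or $U(x)-U(y)\ge t(x,y)$;*

*(ii) for all $y\in S$ and $r>0$,*
$$|B_\sigma(y,r)|\le4\,|\{z:\ t(y,z)\le\lambda r,\ \ U(z)\le U(y)+\lambda r\}|.$$

*Draw links rank-based in $\sigma$. At $u$, let the agent follow the link to $z$ if $z\ne u$ and $U(u)-U(z)\ge t(u,z)$, and otherwise make the local move. Then, from any start, the expected number of moves to reach $G$ is at most*
$$19HQ\exp\big(2\sqrt{\ln n\,\ln Q}\big),\qquad Q=53\lambda\eta^{-1}\ln(4\Delta/\eta).$$

The proof is in Appendix A. Inside any ball, the links soon take the agent to a state from which few states of the ball are still acceptable. By (ii), the rest of its route passes through regions of much smaller volume, to which the same argument applies.

To use Theorem 1 in a directed domain, we need a symmetric metric. Condition (i) calls for one in which every transition is short relative to its gain. Condition (ii) calls for one whose balls around $y$ are not much larger than the set of states that can quickly *reach* $y$. In Example 1 these demands conflict. They can be reconciled by taking $\Phi(x_i)=i/2$ and $\Phi=0$ on the pits, which makes a fall from far along the ledge a long transition. The next theorem shows that a suitable potential always exists.

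**THEOREM 2.** *Let $d$ be any quasi-metric on $S$, and let $L=24H\lfloor\log_2n\rfloor$. There is a potential $\Phi$ such that*
$$\ell(x,y):=d(x,y)+\Phi(x)-\Phi(y)\ \ge\ d(x,y)/2$$
*for all $x,y$, and such that the following holds. Let $\sigma$ be the shortest-path metric of the complete undirected graph with edge lengths $\min\{\ell(x,y),\ell(y,x)\}$. Then for all $x\in S$ and $r\ge0$,*
$$|B_\sigma(x,r)|\le4\,|\{z:\ell(z,x)\le Lr\}|.\tag{2}$$

We prove this in Section 4. Since $\sigma\le\ell$, the ball $B_\sigma(x,r)$ also contains $\{z:\ell(z,x)\le r\}$, so the comparison holds in both directions.

We can now define the options. Apply Theorem 2 to $d=\delta/2$, draw links rank-based in $\sigma$, and give each state the path option along its link. Set

$$\eta=1/\log_2n,\qquad t=\tfrac12\sigma^{1-\eta}.$$

None of this depends on the task. For distinct states, $\frac14\le\sigma\le n$; the upper bound holds because $\ell(x,y)+\ell(y,x)=d(x,y)+d(y,x)$. Hence $\frac12\le\sigma^{-\eta}\le2$, and

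$$\sigma/4\le t\le\sigma.\tag{3}$$

*Definition 1.* The *shaped agent* uses $U=V+\Phi$. At a state $x\notin G$ whose option ends at $z$, it takes the option if $z\neq x$ and $U(x)-U(z)\ge t(x,z)$. Otherwise it makes a *local move*: it follows $\pi$ from $X_0=x$ until the first time $\tau\ge1$ at which $X_\tau\in G$ or $V(x)-V(X_\tau)\ge\tau/2$. It then repeats. Every step of a local move counts as a decision.

When the domain and $\pi$ are deterministic, a local move is a single step. In general it is short on average.

**LEMMA 1.** *Every local move has $\mathrm E[\tau]\le2K$.*

PROOF. Let $\tau'=\min\{\tau,N\}$ with $N\ge1$. For $i<\tau$ we have $V(x)-V(X_i)\le i/2$, and one further step gains at most $K$. By (1) and optional stopping,
$$\mathrm E[\tau']\le\mathrm E[V(x)-V(X_{\tau'})]\le\mathrm E[\tau']/2+K.$$
Let $N\to\infty$. □

**THEOREM 3.** *In every communicating MDP with $n$ states, for every task of steepness $K\le n$ and every start state, the shaped agent reaches the goal in*
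$$\exp\Big(O\big(\sqrt{\log n\cdot\log(K\log n)}\big)\Big)$$
*expected decisions. The expectation is over the options and the transitions, and the implied constant is absolute.*

PROOF. We verify the hypotheses of Theorem 1. The toll has the required form, with $c$ a multiple of $\sigma$, and $\sigma\le4t$ by (3). The values of $V$ differ by at most $Kn$, and those of $\Phi$ by at most $n/4$. So we may take $\Delta=5Kn$.

If a local move from $x$ ends at $y\notin G$, then $V(x)-V(y)\ge\tau/2\ge d(x,y)$ and $y\ne x$. Hence
$$U(x)-U(y)\ge\ell(x,y)\ge\sigma(x,y)\ge t(x,y),$$
which is (i).

If $\ell(z,y)\le Lr$, then $t(y,z)\le\sigma(z,y)\le Lr$. Also $V(z)-V(y)\le K\delta(z,y)=2Kd(z,y)$, so
$$U(z)-U(y)\le(2K-1)\,d(z,y)+\ell(z,y)\le4K\ell(z,y)\le4KLr.$$
Thus (2) gives (ii) with $\lambda=4KL$.

Theorem 1 now applies with $Q=O(K\log^4n)$. By Lemma 1, each move uses at most $2K$ decisions in conditional expectation. The factor $38KHQ$ is absorbed into the exponential, since $\log(K\log n)=O(\log n)$. □

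The same proof covers directed graphs with edge lengths in $[1,W]$. Take $d$ to be the weighted distance, $\eta=1/\log_2(nW)$, and a local move to be one edge of a shortest path. Then $\lambda=L$ and $\Delta=O(nW)$. For $W=n^{O(1)}$, the bound is $\exp(O(\sqrt{\log n\log\log n}))$.

A single draw of the options also serves many tasks at once. Let $T$ be the bound of Theorem 1, and let $Z$ be the number of moves. The moves form a Markov chain (Appendix A), so $\Pr[Z>i\lceil2T\rceil]\le2^{-i}$. Hence $\mathrm E\,e^{Z/(CT)}\le2$ for an absolute constant $C$. By Jensen's inequality, the same holds with $\mathrm E[Z\mid\text{options}]$ in place of $Z$. Markov's inequality and a union bound then cover any $N$ given tasks of steepness at most $K$. With probability $1-1/n$, the options solve all of them, from every start, in $O(T\log(nN))$ expected moves.

## 4. THE SHAPING POTENTIAL

We now prove Theorem 2. Think of each state $w$ as a goal whose *catchment* consists of the few states nearest to reaching it. Along a transition, the agent's depth inside a catchment can grow only slowly, but it can leave many catchments at once. The potential charges for each such loss.

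We first need a way to measure the loss. For $a\in[0,\infty)^S$ with entries $a_{(1)}\ge\dots\ge a_{(n)}$, define

$$h(a)=\sum_{i=1}^n\frac{a_{(i)}}i,\qquad F(a)=\int_0^\infty\operatorname{unif}\{w:a_w>s\}\,ds.$$

Here $\operatorname{unif}A$ is the uniform probability vector on $A$, and is zero if $A$ is empty. The vector $F(a)$ is nonnegative, vanishes where $a$ does, and has $\|F(a)\|_1=\max_wa_w$. The function $h$ is monotone, and $h(a+\beta\mathbf 1)=h(a)+\beta H$ for $\beta\ge0$. In particular, $h$ is $H$-Lipschitz in the maximum norm.

**LEMMA 2.** *Let $a,b\in[0,\infty)^S$ and $\beta\ge0$ satisfy $b\le a+\beta\mathbf 1$. Then $e:=\beta H+h(a)-h(b)$ is nonnegative, and*
$$\|F(a)-F(b)\|_1\le2\beta H+2e.$$

PROOF. For sets $A\subseteq A'$ with $A'$ nonempty,
$$\|\operatorname{unif}A-\operatorname{unif}A'\|_1\le\frac{2(|A'|-|A|)}{|A'|}\le2\sum_{|A|<i\le|A'|}\frac1i.$$
If $p\le p'$ are nonnegative vectors, integrating this over their level sets gives $\|F(p)-F(p')\|_1\le2(h(p')-h(p))$. Apply this to $a\le a+\beta\mathbf 1$ and to $b\le a+\beta\mathbf 1$, and add. Monotonicity of $h$ gives $e\ge0$. □

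The catchments must be measured in the shaped distance, which depends on the potential. Algorithm 1 resolves this circularity by iteration. We write $m=\lfloor\log_2n\rfloor$, and $d_{\min},d_{\max}$ for the extreme nonzero values of $d$.

**Algorithm 1** Shaping Potential

1. Set $\Phi\leftarrow0$.
2. Set $\ell(x,y)\leftarrow d(x,y)+\Phi(x)-\Phi(y)$ for all $x,y$.
3. For $v\in\{2,4,\dots,2^m\}$ and $w\in S$, let $r_v(w)$ be the $v$-th smallest of the $n$ numbers $\ell(z,w)$, $z\in S$.
4. Define vectors $g^v(x)$ by $g^v_w(x)=\max\{0,\ r_v(w)-\ell(x,w)\}$.
5. Set $\mathcal T\Phi(x)\leftarrow\frac1{4mH}\sum_vh(g^v(x))$.
6. If $\|\mathcal T\Phi-\Phi\|_\infty\le d_{\min}/8$, return $\Phi$. Otherwise set $\Phi\leftarrow\mathcal T\Phi$ and go to step 2.

PROOF OF THEOREM 2.

*Termination.* The term $\Phi(w)$ cancels in $r_v(w)-\ell(x,w)$. So changing $\Phi$ by at most $\beta$ everywhere changes each $g_w^v(x)$ by at most $2\beta$, and $\mathcal T\Phi$ by at most $\beta/2$. Thus $\mathcal T$ is a contraction on $\mathbb R^S$. Since $\|\mathcal T0\|_\infty\le d_{\max}/4$, the algorithm stops after $O(\log(2d_{\max}/d_{\min}))$ rounds. Each round takes $O(n^2\log^2n)$ arithmetic operations. From now on, all quantities refer to the returned potential.

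*The potential pays for every loss.* Fix $x\ne y$, and write $\ell=\ell(x,y)$, $d=d(x,y)$ and $\ell_+=\max\{\ell,0\}$. Shaping preserves the triangle inequality, so $g^v(y)\le g^v(x)+\ell_+\mathbf 1$. By Lemma 2, the numbers
$$e_v=H\ell_++h(g^v(x))-h(g^v(y))$$
are nonnegative. The stopping rule gives
$$\mathcal T\Phi(x)-\mathcal T\Phi(y)\le\Phi(x)-\Phi(y)+d/4=\ell-3d/4.$$
Therefore
$$0\le\sum_ve_v=mH\ell_++4mH\big(\mathcal T\Phi(x)-\mathcal T\Phi(y)\big)\le mH(\ell_++4\ell-3d).$$
This forces $\ell\ge3d/5$, which proves the first claim. It also gives $e_v\le5mH\ell$ for each $v$.

Write $F^v(x)=F(g^v(x))$. Lemma 2 yields
$$\|F^v(x)-F^v(y)\|_1\le2H\ell+10mH\ell\le\tfrac L2\,\ell(x,y).$$
The left side is symmetric in $x,y$ and obeys the triangle inequality. Hence
$$\|F^v(x)-F^v(y)\|_1\le\tfrac L2\,\sigma(x,y)\qquad\text{for all }x,y.\tag{4}$$

*Counting.* Fix $x$ and $r$, and let $b=|\{z:\ell(z,x)\le Lr\}|\ge1$. Let $v$ be the least power of two exceeding $b$, so that $2\le v\le2b$. If $v>n$, then (2) is trivial. Otherwise $r_v(x)>Lr$, so
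$$\rho:=\|F^v(x)\|_1\ge g_x^v(x)=r_v(x)>Lr.$$

Let $y\in B_\sigma(x,r)$. By (4), $F^v(x)$ has mass at most $\rho/2$ on the coordinates where $F^v(y)$ vanishes. Thus
$$\sum_{w:\ g^v_w(y)>0}F_w^v(x)\ge\rho/2.$$
Sum this over $y\in B_\sigma(x,r)$. By the definition of $r_v(w)$, each $w$ occurs for fewer than $v$ states $y$. So $|B_\sigma(x,r)|\,\rho/2\le v\rho$, and $|B_\sigma(x,r)|\le2v\le4b$. □

The last step is modelled on the double counting in Ruzsa's triangle inequality, which in a group controls products involving inverses by products without them (see [16]). Here the potential replaces the homogeneity that a group would provide.

## 5. OPTIMALITY RESULTS

### 5.1 Near-Optimal Return

Theorem 3 counts decisions, and its options may take long detours. In irreversible domains this is unavoidable. Hesse [7] constructs directed graphs on $N$ vertices in which, whichever $N$ edges of the transitive closure are added, some reachable pair stays $N^{\Omega(1)}$ hops apart. Add a one-way corridor of length $N^2$, whose start can be entered from every vertex and whose end leads to every vertex. With one path option per state, some goal now requires either polynomially many decisions or a route at least $N$ times longer than optimal.

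Noise alone causes no such conflict. Let $D(x,y)$ be the least expected time to reach $y$ from $x$; this is a quasi-metric. Call a domain *$\kappa$-recoverable* if $D(x,y)\le\kappa$ and $D(y,x)\le\kappa$ for every edge $x\to y$.

In deterministic undirected graphs, hopsets [3] provide near-optimal routes with few hops. With noise there is a further difficulty, because an optimal policy exploits whichever outcome occurs, while a path option insists on one endpoint. The next lemma, a controlled analogue of the Carne–Varopoulos bound [1, 17], shows that insisting costs little.

We use the Azuma–Hoeffding inequality in the following form. If each increment of a submartingale lies, given the past, in an interval of length $2\kappa$, then the probability that it has fallen by at least $a$ after $i$ steps is at most $e^{-a^2/(2\kappa^2i)}$.

**LEMMA 3.** *In a $\kappa$-recoverable domain, under any policy started at $x$, for all $i\ge1$ and $a>0$,*
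$$\Pr[D(x,X_i)\ge i+a]\le n\,e^{-a^2/(2\kappa^2i)}.$$

PROOF. Fix $w$ with $D(x,w)\ge i+a$. By the Bellman inequality, $D(X_j,w)+j$ is a submartingale. Its increments lie in $[1-\kappa,1+\kappa]$. If $X_i=w$, it has fallen by at least $a$. Apply Azuma–Hoeffding and sum over $w$. □

**THEOREM 4.** *In a $\kappa$-recoverable domain, draw one path option per state, rank-based in the undirected graph distance $\sigma$. Let $0<\epsilon\le1$ and $\kappa/\epsilon\le n$. For any goal set, let $V$ be the optimal expected time to reach it. There is an agent of the form in Theorem 1, with $U=V$, that reaches the goal from any state $s$ in expected time at most $(1+\epsilon)V(s)$, using*
$$\exp\Big(O\big(\sqrt{\log n\cdot\log(\kappa\epsilon^{-1}\log n)}\big)\Big)$$
*expected decisions.*

PROOF. We have $\sigma\le D\le\kappa\sigma$ and $V(x)-V(y)\le D(x,y)$. Put
$$\theta=\epsilon/6,\qquad\eta=\theta/\ln(\kappa n),\qquad t=(1-2\theta)D^{1-\eta}.$$
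For distinct states, $1\le D\le\kappa n$, so $1-\theta\le D^{-\eta}\le1$. Hence
$$D/(1+\epsilon)\le(1-3\theta)D\le t\le(1-2\theta)D.$$
Thus $\sigma\le4t$, condition (ii) holds with $\lambda=\kappa$, and we may take $\Delta=\kappa n$.

A local move from $x$ follows the optimal policy until the first time $\tau$ at which $X_\tau\in G$, or $X_\tau\ne x$ and $V(x)-V(X_\tau)\ge t(x,X_\tau)$. Since $(1-2\theta)(1+\theta)\le1-\theta$, the event $\tau>i$ implies
$$D(x,X_i)\ge(1+\theta)i\qquad\text{or}\qquad V(x)-V(X_i)\le(1-\theta)i.$$
Lemma 3 bounds the first alternative. For the second, apply Azuma–Hoeffding to the martingale $-V(X_j)-j$, stopped at $G$. This gives
$$\Pr[\tau>i]\le(n+1)e^{-\theta^2i/(2\kappa^2)},$$
so $\mathrm E[\tau]=O(\kappa^2\epsilon^{-2}\log n)$. Condition (i) holds by construction. Theorem 1, with $Q=O(\kappa\epsilon^{-1}\log^2n)$, now bounds the number of decisions.

By optional stopping, the expected duration of a local move equals its expected decrease in $V$. An accepted option from $u$ to $z$ has expected duration
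$$D(u,z)\le(1+\epsilon)\,t(u,z)\le(1+\epsilon)(V(u)-V(z)).$$
Summing conditional expectations over the at most $n$ moves bounds the expected time by $(1+\epsilon)V(s)$. □

### 5.2 Sensitivity to K

Call an agent in a deterministic domain *descending* if each of its decisions strictly lowers $V+\Phi$. The shaped agent is descending when $\pi$ is a deterministic optimal policy. We show that no descending agent does substantially better, even with full knowledge of the options. The argument develops the idea of hiding a direction in a high-dimensional grid from [6]. It adds the dependence on $K$, and allows for shaping.

**THEOREM 5.** *For all large $n$ and all $1\le K\le n$, there is a deterministic domain with at most $n$ states, in which every action has an inverse, with the following property. Draw, from any joint distribution, one path option per state and a potential with $|\Phi(x)-\Phi(y)|\le\delta(x,y)/2$. Then there are a start state and a task of steepness at most $K$, with $V$ optimal, on which every descending agent needs*
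$$\exp\Big(\Omega\big(\sqrt{\log n\cdot\log2K}\big)\Big)$$
*expected decisions.*

PROOF. Let $\Theta\subset\mathbb Z^m$ be a set of $T$ vectors, each of maximum norm $R$. Call $e\in\mathbb Z^m$ *aligned* with $\theta\in\Theta$ if $e=q\theta+\omega$, where $q$ is a positive integer and $\omega$ is a sum of fewer than $3q/(2K-1)$ vectors from $\pm(\Theta\setminus\{\theta\})$. We will choose $\Theta$ so that:

(a) each $e$ is aligned with at most $50$ members of $\Theta$;

(b) the only member of $\pm\Theta$ aligned with $\theta$ is $\theta$ itself.

The states are the subgroup of $\mathbb Z_{9TR}^m$ generated by $\Theta$, and each action adds a member of $\pm\Theta$. The task $(s,\theta)$ starts at $s$ and has goal $s+T\theta$. The actions $\pm\theta$ cost $1$ and all others cost $K$, so the steepness is at most $K$.

Let $u_i=s+i\theta$ for $0\le i<T$, and put $a=T-i$, so that $V(u_i)\le a$. Suppose that $V+\Phi$ is lower at $z$ than at $u_i$. Take an optimal path from $z$ to the goal. Let it use $\theta$ a net number $b$ of times, together with $p$ actions other than $\pm\theta$. With $q=a-b$, the difference $z-u_i$ is represented by $e=q\theta+\omega$, where $\omega$ is a sum of $p$ other generators. Thus $\delta(u_i,z)\le|q|+p$, and
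$$|b|+Kp\le V(z)<a+(|q|+p)/2.\tag{5}$$

Since $a-|b|\le q$, we get $(K-\frac12)p<q+|q|/2$. This forces $q>0$, and shows that $e$ is aligned with $\theta$. Using $|q|\le a+|b|$ in (5) gives $|b|+p<3a$, so $\|e\|_\infty<4TR$. Hence $e$ is the unique representative of $z-u_i$ of least maximum norm, and is determined by $u_i$ and $z$ alone.

By (b), the only descending primitive action at $u_i$ leads to $u_{i+1}$. Now fix the options and the potential, and choose $(s,\theta)$ uniformly. For each $i$, the state $u_i$ is independent of $\theta$. By (a), its option is descending with probability at most $50/T$. So with probability at least $1/2$, the first $\lfloor T/100\rfloor$ decisions must all be primitive steps along $\theta$. By averaging, some fixed task needs at least $\frac12\lfloor T/100\rfloor$ expected decisions.

It remains to choose $\Theta$. Let $K_0$ be a sufficiently large constant.

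*Case $K<K_0$.* It suffices to treat $K=1$. By Hoeffding's inequality and a union bound, there are $T=\lfloor e^{m/10^4}\rfloor$ vectors in $\{\pm1\}^m$ whose pairwise inner products are at most $m/50$ in absolute value. If $e$ is aligned with $\theta$, then $\langle e,\theta\rangle\ge\frac{47}{50}qm$ and $\|e\|_2\le4q\sqrt m$. The cosine of their angle therefore exceeds $1/5$, which gives (b). If $J$ members of $\Theta$ are aligned with $e$, the length of their sum gives $J/5\le\sqrt{J+J^2/50}$. So $J\le50$, which is (a). There are at most $(9T)^m=e^{O(m^2)}$ states, so we can take $\log T=\Omega(\sqrt{\log n})$.

*Case $K\ge K_0$.* Let $R=\lfloor K^{1/8}\rfloor$, so that $R\ge3$ and $K\ge20R$. Take $\Theta=\{R\}\times\{1,\dots,R\}^{m-1}$. Alignment gives $\|\omega\|_\infty\le q/13$. Hence $e_1\ge12qR/13>0$, and
$$\left|\frac{Re_j}{e_1}-\theta_j\right|=\frac{|R\omega_j-\theta_j\omega_1|}{e_1}\le\frac16.$$
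So $e$ determines $\theta$, and both (a) and (b) follow. Take $m=\lfloor\sqrt{\log n/(2\log R)}\rfloor\ge2$. There are at most $(9R^m)^m\le R^{2m^2}\le n$ states, and $\log T=(m-1)\log R=\Omega(\sqrt{\log n\log K})$. □

For $\log n\le K\le n$, Theorems 3 and 5 show that the worst-case number of decisions for descending agents is $\exp(\Theta(\sqrt{\log n\log K}))$. The hard domains are reversible, so in this range irreversibility changes at most the constant in the exponent.

## 6. CONCLUSIONS AND FUTURE WORK

We have shown that small world options need neither a lattice nor reversible dynamics. A single shaping potential, computed by a contraction from the distances of the domain, gives a symmetric geometry in which rank-based options compose efficiently for every task of moderate steepness. The logarithmic bound known for lattices cannot hold for descending agents in general, but a subpolynomial bound does.

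For constant $K$, the exponents in our upper and lower bounds differ by a factor of $\sqrt{\log\log n}$. We also do not know whether the toll or the shaping can be dropped from the agent's rule in directed domains. Finally, our construction uses the transition graph, and our bounds assume that the value function is known. Learning the potential from trajectories, and turning decision bounds into sample complexity bounds, remain open.

## APPENDIX

## A. SMALL WORLDS WITH TOLLS

PROOF OF THEOREM 1. The toll satisfies a strengthened triangle inequality:
$$t(x,y)\le p,\quad t(y,z)\le q\quad\Longrightarrow\quad t(x,z)\le p+q-\eta\min\{p,q\}.\tag{6}$$
To see this, write $p=\alpha^{1-\eta}$ and $q=\beta^{1-\eta}$, so that $c(x,z)\le\alpha+\beta$. We may assume $\alpha\ge\beta>0$. By concavity,
$$(\alpha+\beta)^{1-\eta}\le\alpha^{1-\eta}+(1-\eta)\alpha^{-\eta}\beta\le p+(1-\eta)q.$$

Write $u\succ z$ if $z\ne u$ and $U(u)-U(z)\ge t(u,z)$. Then $U(z)<U(u)$, and by (6) the relation is transitive. Every move follows this relation, except possibly a final move into $G$. So no state starts two moves. We may therefore draw each link at the moment it is inspected, and the successive positions form a Markov chain.

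*Definition 2.* Fix an integer $k\ge1$, and let $M=n^{1/k}$. A pair $(x,r)$ with $r>0$ is *$j$-light* if $|B_\sigma(x,13r)|\le M^j$. Its *run* starts at $x$, and ends when the agent enters $G$ or has lowered $U$ by at least $r$. Let $T_j$ be the supremum of the expected number of moves in the run of a $j$-light pair.

Every pair is $k$-light. Taking $r=2\Delta\sigma_0$ shows that $T_k$ bounds the expected number of moves to $G$. Larger values of $r$ give the same run, so we may always assume $r\le2\Delta\sigma_0$. For a $0$-light pair, the first move enters $G$ or gains more than $13r/4$. Hence $T_0\le1$. We claim that for $1\le j\le k$,
$$T_j\le16HM+2+Q\,T_{j-1}.\tag{7}$$

Fix a $j$-light pair $(x,r)$. Before the run ends, the current state $u$ satisfies
$$\sigma(x,u)\le4t(x,u)\le4(U(x)-U(u))<4r.$$
Define
$$W(u)=\{z\in B_\sigma(x,5r):u\succ z\}.$$
By transitivity, this set only shrinks during the run. We split the run into two phases.

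*Phase 1* lasts while $|W(u)|\ge M^{j-1}/4$. Every $z\in W(u)$ lies in $B_\sigma(u,9r)\subseteq B_\sigma(x,13r)$, so $\operatorname{rank}_u(z)\le M^j$. Let $w=|W(u)|$. Each of the $\lceil w/2\rceil$ members $z$ of $W(u)$ with lowest $U$ has $|W(z)|<w/2$. The link at $u$ leads to one of them, and is taken, with probability at least $w/(2HM^j)$.

For $i\ge0$, the expected number of moves made while $4w/M^{j-1}\in[2^i,2^{i+1})$ is thus at most $8HM2^{-i}$. So Phase 1 takes at most $16HM$ expected moves.

*Phase 2* begins, unless the run has ended, at a state $b$ with $|W(b)|<M^{j-1}/4$. For each later state $y$ visited before the run ends, define its progress and its slack by
$$P(y)=U(b)-U(y),\qquad s(y)=\min\{P(y)-t(b,y),\ P(y)/2\}.$$
Then $0\le s(y)<r/2\le\Delta\sigma_0$.

We first show that slack grows. Let $y'$ be such a state visited after $y$, and put
$$p=P(y)-s(y),\qquad q=U(y)-U(y').$$
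Then $p\ge t(b,y)$, $p\ge s(y)$ and $q\ge t(y,y')$. Since $P(y')=s(y)+p+q$, inequality (6) gives $P(y')-t(b,y')\ge s(y)+\eta\min\{p,q\}$. Also $P(y')/2\ge s(y)+q/2$. As $\eta\le\frac12$, we conclude that
$$s(y')\ge s(y)+\eta\min\{p,q\}.\tag{8}$$
Nonzero tolls are at least $\sigma_0/4$. So after two moves of Phase 2, the slack is at least $\eta\sigma_0/4$.

We next show that slack implies lightness. Let $s=s(y)>0$, and suppose that $t(y,z)\le s/2$ and $U(z)\le U(y)+s/2$. Then
$$U(b)-U(z)\ge t(b,y)+s/2\ge t(b,z),$$
and the left side is positive, so $b\succ z$. Moreover, $\sigma(x,z)<4r+2s<5r$. Hence $z\in W(b)$. Condition (ii), at radius $s/(2\lambda)$, now gives
$$|B_\sigma(y,s/(2\lambda))|\le4|W(b)|<M^{j-1}.$$
Thus $(y,s/(26\lambda))$ is $(j-1)$-light.

After its first two moves, divide Phase 2 into stages. A stage that starts at $y$ is the run of $(y,s(y)/(26\lambda))$, cut short if the outer run ends. By the strong Markov property, it takes at most $T_{j-1}$ moves in conditional expectation. Unless the outer run has ended, the stage has $q\ge s(y)/(26\lambda)$. By (8), it then multiplies the slack by at least $1+\eta/(26\lambda)$.

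The slack lies between $\eta\sigma_0/4$ and $\Delta\sigma_0$ at the start of every stage. So the number of stages is at most
$$1+52\lambda\eta^{-1}\ln(4\Delta/\eta)\le Q.$$
This proves (7).

Since $Q\ge2$, the recurrence gives $T_k\le(16HM+3)Q^k\le19HMQ^k$. Choose $k=\lceil\sqrt{\ln n/\ln Q}\rceil$. Then $M\le e^{\sqrt{\ln n\ln Q}}$ and $Q^k\le Qe^{\sqrt{\ln n\ln Q}}$, which gives the stated bound. □
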